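# A Square-Root Law for Feature Multi-Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Two judgments of each subjective feature are enough to project the squared loss of a linear regressor that will average many more (Sabato and Kalai, 2013). We determine the cost of such a projection for arbitrary predictors, including classifiers and other aggregation rules. Let a predictor buy $B$ judgments on a $q$-point scale, adaptively and from any number of attributes, and let $\Lambda=q+\ln(1/\varepsilon)$. To project its loss within $\varepsilon$, it is necessary and sufficient to collect $\Theta(\min\{B,\sqrt{B\Lambda}\})$ judgments per attribute during training. When the number $k$ of training judgments lies between this threshold and a small multiple of $B$, the number of training objects needed is $\exp(\Theta(B\Lambda/k))$. For fixed $q$ and $B/k$ we find the exact exponent, $\varepsilon^{-2B/k+o(1)}$. The same limits govern feature selection itself, even if the selected predictor may exceed the budget.

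## 1 Introduction

In this paper we ask how many judgments of a subjective attribute must be collected during training in order to foresee what a larger number will be worth. The question comes from *feature multi-selection* (Sabato and Kalai, 2013). A learner sees $k$ crowd judgments of each attribute of $m$ labeled objects, and must decide how to spend a budget of $B$ judgments on each future object. For linear regression on averages, Sabato and Kalai showed that with $k=2$ one can *project* the loss of every allocation, however large $B$ is. They left open classification, aggregation by medians or majorities, and the best choice of $k$.

A small example shows that classification is different. Suppose that a worker calls a photo *cheerful* with a probability $p$ that depends on the photo. Three quarters of the positive photos have $p=0.6$, and the rest have $p=0.2$. Three quarters of the negative photos have $p=0.4$, and the rest have $p=0.8$. In both classes $\mathbb E[p]=0.5$ and $\mathbb E[p^2]=0.28$, so two judgments are exactly independent of the label. Yet a large majority vote is right about 75% of the time. No amount of data with $k=2$ distinguishes this attribute from a useless one.

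One remedy is to collect $B$ judgments of every candidate attribute. We show that about $\sqrt B$ suffice, for every predictor and every bounded loss. The predictor may combine any number of attributes, aggregate them in any way, and choose each question after seeing earlier answers. The saving is paid for in training objects, and we determine that price too. At any small fixed accuracy, the largest budget that can be projected from $m$ objects is
$$
\Theta\Big(k+\frac{k\min\{k,\ln m\}}{q}\Big), \tag{1}
$$
where $q$ is the number of values a judgment can take. The number of attributes does not appear.

Our contributions are (a) an algorithm that projects the loss of any predictor by running it against a simulated crowd, (b) lower bounds that match it in $k$, $B$, $q$ and $\varepsilon$ simultaneously, and that also apply to selection, and (c) the exact sample exponent for a fixed ratio $B/k$.

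## Related Work

The closest results concern a single binary attribute, that is, a mixture of coins. Tian et al. (2017) and Vinayak et al. (2019) estimate the mixing distribution. For the statistic pass@$B$, equal to $1-\mathbb E(1-p)^B$, consistent estimation is possible exactly when $B=o(k\min\{k,\ln m\})$ (arXiv:2612.08876; see also the account in Lin et al., 2026). Lin et al. (2026) give minimax rates for the accuracy of an infinite vote under a margin condition, including weighted votes of several models. Liu (2026) studies what two judgments identify. For $q=2$, Eq. (1) says that no adaptive use of many attributes has a shorter horizon than pass@$B$. Error exponents that scale inversely with the extrapolation ratio are familiar from the unseen species problem (Orlitsky et al., 2016; Polyanskiy and Wu, 2019). Cesa-Bianchi et al. (2011) use repeated noisy copies to learn with analytic losses.

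The square root goes back to the approximation of $x^B$ by polynomials of degree about $\sqrt B$ (Newman and Rivlin, 1976). Bogdanov et al. (2019) show that symmetric distributions on long bit strings that agree on $k$ bits are within $O(B^{3/2})e^{-\Omega(k^2/B)}$ on $B$ bits. These results treat one coin. Multiplying one-coin estimators loses a factor for each attribute, and an adaptive predictor can search for the attributes on which the approximation is worst. We are not aware of earlier bounds for adaptive predictors, or of the tight dependence on $q$.

We borrow three ideas. Sampling from a signed measure and reweighting is standard in quantum simulation (Pashayan et al., 2015). Truncating a product of series jointly, rather than factor by factor, follows Sherstov (2013). The lower bounds use the duality between approximation and indistinguishability (see Bogdanov et al., 2016), and the classical sharing of a secret in a coset of a code.

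## 2 Preliminary assumptions and definitions

There are $d$ attributes, and judgments take values in $[q]$, where $q\ge2$. An object has a probability vector $\mathbf p_a$ in the simplex $\Delta_q$ for each attribute $a$, and a label $y$. Given the object, all judgments are independent, and those of attribute $a$ have law $\mathbf p_a$. Labeled objects are drawn from an arbitrary distribution $\mathcal D$. The training sample consists of $m$ independent labeled objects, with $k$ judgments of each attribute.

A *strategy* $T$ with budget $B$ requests judgments of an object one at a time, and then outputs a prediction $\hat y$. Each request may depend on the earlier answers, and there are at most $B$ requests for any sequence of answers. A repeat vector followed by any aggregation rule and any classifier is a special case. Randomized strategies are covered by conditioning on their randomness.

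The loss $\ell(\hat y,y)$ is any function with values in $[0,1]$. We write $\ell(T,\mathcal D)$ for the expected loss of $T$. Let $m^*=m^*(k,B,q,\varepsilon)$ be the least $m$ with the following property: for every $d$, $T$ and $\ell$, some estimator is within $\varepsilon$ of $\ell(T,\mathcal D)$ with probability at least $2/3$, under every $\mathcal D$. If there is no such $m$, then $m^*=\infty$. For $k\ge B$, running $T$ on the training data gives $m^*=O(\varepsilon^{-2})$, so we assume $k\le B$.

Throughout, $\Lambda=q+\ln(1/\varepsilon)$. The letters $c,C$ denote positive absolute constants, which may change between appearances. The law of $R$ judgments is the vector $P_R(\mathbf p)=\mathbf p^{\otimes R}$, with entries $P_R(\mathbf p)[z]$ for $z\in[q]^R$. For $\zeta\in\mathbb C^q$ with $\sum_j\zeta_j=1$, define $\tau(\zeta)\ge0$ by
$$\cosh\tau(\zeta)=\sum_j|\zeta_j|.$$
It measures how far $\zeta$ is from being a probability vector.

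## 3 Projecting the Loss of an Arbitrary Strategy

The algorithm answers the requests of $T$ itself, and corrects for the difference from a real crowd by a signed weight. We first describe its two ingredients. All proofs are in Appendix A.

### 3.1 Two Ingredients

The law of $R$ judgments is a polynomial of degree $R$, but it is close to one of degree about $\sqrt{qR}$.

**Lemma 3.1.** *For each $\eta\in(0,1)$ there is $C_\eta\ge1$ such that for all $q\ge2$, $R\ge1$ and $J\ge0$, some real polynomial map $A_{R,J}$ of degree at most $J$ satisfies*
$$\sup_{\mathbf p\in\Delta_q}\|P_R(\mathbf p)-A_{R,J}(\mathbf p)\|_1\le C_\eta^q\,e^{-(1-\eta)J^2/(2R)}.$$

When $J\ge R$ we take $A_{R,J}=P_R$. Fix $\eta=1/2$. For an integer *level* $\lambda\ge0$, let $J_{R,\lambda}=\sqrt R(\lambda+C_0\sqrt q)$, where $C_0=2\sqrt{\ln C_{1/2}}$. The approximation of degree $J_{R,\lambda}$ has error at most $e^{-\lambda^2/4}$. Let $K_{R,0}$ be the first of these approximations, and let $K_{R,\lambda}$ be the difference between those at levels $\lambda$ and $\lambda-1$. Only finitely many differences are nonzero, and $\deg K_{R,\lambda}\le J_{R,\lambda}$. On $\Delta_q$,
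$$
\sum_\lambda K_{R,\lambda}=P_R,\qquad \|K_{R,\lambda}\|_1\le3e^{-\lambda^2/8},\qquad \Big\|\sum_{\lambda\le u}K_{R,\lambda}\Big\|_1\le1+e^{-u^2/4}. \tag{2}
$$

The second ingredient is a complex substitute for the empirical frequencies. It can be plugged into any polynomial of low degree without bias.

**Lemma 3.2.** *Let $n,h$ be integers with $1\le h\le n/2$. From $n$ independent judgments with law $\mathbf p$, one can draw $(\zeta,\gamma)\in\mathbb C^q\times\mathbb C$ with $\sum_j\zeta_j=1$, such that $\mathbb E[\gamma\,Q(\zeta)]=Q(\mathbf p)$ for every polynomial $Q$ of degree at most $n$, and*
$$|\gamma|\le(e^3n/h)^{q/2}\,(\cosh\tau(\zeta))^{-(n-2h)}.$$

### 3.2 The Simulated Crowd

The algorithm answers with real judgments for as long as it can spare them. After that it generates answers in blocks of doubling size.

**Algorithm 1.** *Input:* $B$, $\varepsilon$, a strategy $T$, and $k$ judgments of each attribute of one object.

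1. Set $k_0=\lfloor k/2\rfloor$, $k_1=k-k_0$, $h=\lfloor k_1/4\rfloor$, $R_i=2^ik_0$ for $i\ge0$, and $w=1$.
2. For each attribute $a$, draw $(\zeta_a,\gamma_a)$ from its last $k_1$ judgments by Lemma 3.2.
3. Run $T$. Answer its first $k_0$ requests for each attribute with the first $k_0$ judgments of that attribute.
4. When $T$ makes request number $R_i+1$ for attribute $a$, open a *block of scale $i$*:
   - If $i=0$, multiply $w$ by $\gamma_a$.
   - Draw a level $\lambda\ge0$ with probability $2^{-\lambda-1}$, and set $K=K_{R_i,\lambda}(\zeta_a)$.
   - Draw $z\in[q]^{R_i}$ with probability $|K[z]|/\|K\|_1$, and multiply $w$ by $2^{\lambda+1}\|K\|_1K[z]/|K[z]|$. If $K=0$, set $w=0$ and take any $z$.
   - Use $z$ to answer requests $R_i+1,\dots,2R_i$ for $a$.
5. When $T$ stops, set $w=0$ if the levels are not admissible, as defined below. Return the prediction $\hat y$ of $T$ and the weight $W=\operatorname{Re}w$.

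Only scales with $R_i<B$ can occur. For these, let $V_i$ be the set of blocks of scale $i$ that were opened, and let $\lambda_v$ be the level of block $v$. Define
$$x_i=B/R_i,\qquad U_i=\lceil\log_4x_i\rceil,\qquad L_i=\ln(8/\varepsilon)+2\ln x_i.$$
Fix an absolute constant $C_1$ such that $e^{-u^2/4}+3\sum_{\lambda>u}e^{-\lambda^2/16}\le C_14^{-u}$ for all integers $u\ge0$. The levels are *admissible* if, for every scale $i$ and every $u\in\{0,\dots,U_i\}$,
$$
\sum_{v\in V_i:\ \lambda_v>u}\lambda_v^2\ \le\ 16\big(C_14^{-u}|V_i|+L_i\big). \tag{3}
$$
Thus a few blocks may have high levels, but a typical block must have a constant level. A separate cap on each level would introduce an extra logarithm into the exponent.

The *projected loss* of $T$ is the mean of $W\ell(\hat y,y)$ over the training objects.

### 3.3 Guarantees

**Theorem 3.3.** *Let $\varepsilon\in(0,1)$ and $C\sqrt{B\Lambda}\le k\le B$. For every labeled object and every strategy $T$ with budget $B$, Algorithm 1 satisfies $|W|\le\exp(CB\Lambda/k)$, and $\mathbb E[W\ell(\hat y,y)]$ is within $\varepsilon$ of the expected loss of $T$ on that object.*

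Both the condition on $k$ and the size of the weight are optimal, as our main result shows.

**Theorem 3.4.** *Let $q\ge2$, $\varepsilon\le10^{-3}$ and $1\le k\le B$.*

*(a) If $k\ge C\sqrt{B\Lambda}$, then $m^*\le\exp(CB\Lambda/k)$. Moreover, for any finite class $\mathcal T$ of strategies with budget $B$, a sample of $\exp(CB\Lambda/k)\ln(2|\mathcal T|/\delta)$ objects suffices to project all their losses within $\varepsilon$, with probability at least $1-\delta$.*

*(b) If $k\le cB$, then $m^*\ge\exp(cB\Lambda/k)$. If $k\le c\min\{B,\sqrt{B\Lambda}\}$, then $m^*=\infty$.*

*Part (b) holds already for one attribute and the zero-one loss. For $q=2$ it holds for the majority vote.*

Solving for $B$ gives Eq. (1). For a fixed extrapolation ratio, the constant in the exponent can also be determined.

**Theorem 3.5.** *Fix $q\ge2$, $t>1$ and $\eta>0$. There are $\varepsilon',C'>0$ such that if $\varepsilon\le\varepsilon'$, $k\ge C'\ln(1/\varepsilon)$ and $B=\lfloor tk\rfloor$, then*
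$$\varepsilon^{-2t+\eta}\le m^*\le\varepsilon^{-2t-\eta}.$$

In particular, projecting to twice the number of training judgments costs about $\varepsilon^{-4}$ objects instead of $\varepsilon^{-2}$. If objects are free and only judgments are paid for, then at high accuracy the worst-case choice is $k\approx B$. This contrasts with the preference for small $k$ that Sabato and Kalai observed for regression.

### 3.4 Consequences for Multi-Selection

By Theorem 3.4(a), minimizing the projected loss selects a strategy within $2\varepsilon$ of the best in $\mathcal T$. For example, take binary judgments, and let $\mathcal T$ consist of all repeat vectors followed by a linear classifier on the averages or the majorities. There are at most $(d+1)^B$ repeat vectors and $2^{O(B^2)}$ threshold functions of $B$ bits, so $\ln|\mathcal T|=O(B\ln(d+1)+B^2)$.

One might hope to select well without projecting, or to compensate with a larger budget. Neither helps.

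**Theorem 3.6.** *Let $\varepsilon\le10^{-3}$ and $1\le k\le cB$. There is a classifier $T_0$ that uses at most $B$ judgments of one attribute, with the following property. Let $B'\ge1$ and $d\ge(B'/\varepsilon^2)^2$. Suppose that an algorithm outputs a strategy with budget $B'$ whose expected zero-one loss, under every $\mathcal D$, is at most $\varepsilon$ above the loss of $T_0$ on the best attribute. Then it needs $m\ge\exp(cB\Lambda/k)\ln d$ objects. If $k\le c\min\{B,\sqrt{B\Lambda}\}$, there is no such algorithm.*

For real-valued judgments, Theorem 3.4(b) shows that general strategies need $k=\Omega(B)$. Medians, however, behave like the case $q=2$.

**Corollary 3.7.** *Let judgments and labels lie in $[0,1]$, let $\varepsilon\le10^{-3}$, and put $\Lambda=2+\ln(1/\varepsilon)$. If $C\sqrt{B\Lambda}\le k\le B$, then $\exp(CB\Lambda/k)\ln(2dB/\delta)$ objects suffice for the following, with probability at least $1-\delta$. For every repeat vector of total size at most $B$ and every linear predictor $\mathbf w$ on the lower medians, the squared loss is projected within $\varepsilon(1+\|\mathbf w\|_1)^2$. The lower bounds of Theorem 3.4(b) for $q=2$ apply to this problem.*

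## 4 Conclusions

For arbitrary predictors, the two training judgments that suffice for linear regression must be replaced by $\Theta(\min\{B,\sqrt{B\Lambda}\})$, and the logarithm of the sample size is of order $B\Lambda/k$. Our bounds are worst-case and statistical. They do not address the running time of a search over strategies, and the lower bound in $q$ requires $k\le cB$. The sharp constant in the threshold for $k$ remains open, as does the case of a crowd that changes after training.

## A Analysis

### A.1 Notations

For $x\in[0,1]$, let
$$I(x)=\sup_{\tau\ge0}(x\tau-\ln\cosh\tau)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}\le\frac{x^2(1+x^2)}2.$$
Hence for $0\le D\le n$ and $\tau\ge0$,
$$
e^{D\tau}(\cosh\tau)^{-n}\le\exp\Big(\frac{D^2}{2n}\Big(1+\frac{D^2}{n^2}\Big)\Big)\le e^{D^2/n}. \tag{4}
$$

We also use a *tree bound*. Suppose that each internal node of a finite rooted tree gives its outgoing edges nonnegative weights with sum at most 1. Then the products of the weights along root-to-leaf paths sum to at most 1. This follows by induction on the depth.

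### A.2 Proofs of Lemmas 3.1 and 3.2

We use standard facts on spherical harmonics on $S^{q-1}$ (Müller, 1966). The projection onto the harmonics of degree $j$ commutes with the orthogonal group. A harmonic of degree $j$ that depends only on $\langle x,x'\rangle$, for a fixed $x'$, is a multiple of $G_j(\langle x,x'\rangle)$, where $G_j$ is the Gegenbauer polynomial with $G_j(1)=1$. Finally, Laplace's formula states that
$$G_j(\cosh\tau)=\mathbb E(\cosh\tau+U\sinh\tau)^j,$$
where $U$ is the first coordinate of a uniform point on $S^{q-2}$.

*Proof of Lemma 3.1.* Write $\mathbf p=x\odot x$ with $x\in S^{q-1}$, where $\odot$ is the coordinatewise product. Let $\psi(x)=x^{\otimes R}$, so that $P_R(\mathbf p)=\psi\odot\psi$. Decompose each coordinate into spherical harmonics, giving $\psi=\sum_{j\le R}\psi_j$. For every orthogonal matrix $O$ we have $\psi_j(Ox)=O^{\otimes R}\psi_j(x)$.

It follows that $\langle\psi_j(x),\psi_{j'}(x')\rangle$ depends only on $\langle x,x'\rangle$, and so is symmetric in $x$ and $x'$. As a function of $x$ it is therefore a harmonic of degree $j$, and also one of degree $j'$. Thus it vanishes for $j\ne j'$. For $j=j'$ it equals $\omega_jG_j(\langle x,x'\rangle)$, where $\omega_j=\|\psi_j(x)\|_2^2$ does not depend on $x$. Summing gives the polynomial identity
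$$s^R=\sum_j\omega_jG_j(s).$$

Put $\beta=1-\eta/4$. By convexity, $\cosh\tau+U\sinh\tau\ge e^{U\tau}$. The usual covering bound for the sphere gives $\mathbb P[U\ge\beta]\ge c_\eta^q$ for some $c_\eta>0$. Evaluating the identity at $s=\cosh\tau$ therefore yields
$$\sum_j\omega_je^{\beta j\tau}\le c_\eta^{-q}e^{R\tau^2/2}\qquad(\tau\ge0).$$
Let $\varphi_i$ be the sum of the $\psi_j$ with $i\sqrt R\le j<(i+1)\sqrt R$. By orthogonality and the choice $\tau=\beta i/\sqrt R$,
$$\|\varphi_i(x)\|_2^2\le c_\eta^{-q}e^{-\beta^2i^2/2}.$$

Define
$$A_{R,J}=\sum_{i+i'+2\le2J/\sqrt R}\varphi_i\odot\varphi_{i'}.$$
This is a polynomial of degree at most $2J$ in $x$. When a coordinate of $x$ changes sign, a given entry of $\psi_j$ is multiplied by a sign that does not depend on $j$. So $A_{R,J}$ is even in every coordinate of $x$, and is a polynomial of degree at most $J$ in $\mathbf p$.

By Cauchy–Schwarz and $i^2+i'^2\ge(i+i')^2/2$, the omitted terms have total $\ell_1$ norm at most
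$$c_\eta^{-q}\sum_{n\ge0:\ n>2J/\sqrt R-2}(n+1)e^{-\beta^2n^2/8}.$$
Since $\beta^2\ge1-\eta/2$, this is at most $C_\eta^qe^{-(1-\eta)J^2/(2R)}$. ∎

*Proof of Lemma 3.2.* Let $\mathbf s$ be the vector of counts, and let $x=\mathbf s/n$. Let $\mathrm{Mult}(n,x;\cdot)$ denote the multinomial probabilities, and put $b=\mathrm{Mult}(n,x;\mathbf s)$. For $\theta$ in the torus $[0,2\pi)^q$, define
$$Z=\sum_jx_je^{\mathrm i\theta_j},\qquad \zeta_j=x_je^{\mathrm i\theta_j}/Z.$$
Then $Z\ne0$ almost everywhere, and $\cosh\tau(\zeta)=1/|Z|$. Let $\mu$ be the mean of $|Z|^{2h}$ over the torus. Draw $\theta$ with density $|Z|^{2h}/\mu$ relative to the uniform law, and set
$$\gamma=(\mu/b)\,e^{-\mathrm i\langle\mathbf s,\theta\rangle}Z^n|Z|^{-2h}.$$

For $Q$ of degree at most $n$, expand its homogenization as
$$\Big(\sum_j\xi_j\Big)^nQ\Big(\xi\Big/\sum_j\xi_j\Big)=\sum_{|\mathbf u|=n}g(\mathbf u)\binom n{\mathbf u}\xi^{\mathbf u}.$$
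Taking $\xi_j=x_je^{\mathrm i\theta_j}$ and integrating over $\theta$ gives $\mathbb E[\gamma Q(\zeta)\mid\mathbf s]=g(\mathbf s)$. Taking $\xi=\mathbf p$ gives $\mathbb E[g(\mathbf s)]=Q(\mathbf p)$.

It remains to bound $\mu/b$. By Parseval's identity,
$$\mu=\sum_{\mathbf u}\mathrm{Mult}(h,x;\mathbf u)^2\le\max_{\mathbf u}\mathrm{Mult}(h,x;\mathbf u).$$
In terms of Poisson probabilities, $\mathrm{Mult}(h,x;\mathbf u)=\prod_j\mathrm{Poi}(hx_j;u_j)/\mathrm{Poi}(h;h)$. We have $\mathrm{Poi}(r;u)\le r^{-1/2}$ for all $r>0$, and $\mathrm{Poi}(r;r)\ge1/(e\sqrt r)$ for integers $r\ge1$. Hence
$$\mu\le e\sqrt h\prod_{j:s_j>0}\sqrt{\frac n{hs_j}},\qquad b\ge\sqrt n\prod_{j:s_j>0}\frac1{e\sqrt{s_j}}.$$
Therefore $\mu/b\le e^{q+1}(n/h)^{q/2}\le(e^3n/h)^{q/2}$. ∎

### A.3 Proof of Theorem 3.3

We need two more lemmas. The first controls a polynomial away from the simplex.

**Lemma A.1.** *Let $K$ be a polynomial map of degree at most $D$ with $\|K\|_1\le M$ on $\Delta_q$. Then $\|K(\zeta)\|_1\le Me^{D\tau(\zeta)}$ whenever $\sum_j\zeta_j=1$.*

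*Proof.* Let $\tau=\tau(\zeta)$. If $\tau=0$ then $\zeta\in\Delta_q$, so assume $\tau>0$. Choose $x\in\mathbb C^q$ with $x\odot x=\zeta$. From $\sum x_j^2=1$ and $\sum|x_j|^2=\cosh\tau$ we obtain
$$x=\cosh(\tau/2)\,\mathbf u+\mathrm i\sinh(\tau/2)\,\mathbf v$$
for real orthonormal vectors $\mathbf u,\mathbf v$. Put $x(\theta)=\mathbf u\cos\theta+\mathbf v\sin\theta$. Then $K(x(\theta)\odot x(\theta))$ is a trigonometric polynomial of degree at most $2D$, with norm at most $M$ for real $\theta$. By the maximum principle, its norm at $\theta=\mathrm i\tau/2$ is at most $Me^{D\tau}$. Its value there is $K(\zeta)$. ∎

Call an attribute *active* if a block was opened for it. An active attribute has one block of each scale from 0 up to its *top scale*. If that scale is $j$, the attribute received more than $R_j$ requests. Let $N_j$ be the number of attributes with top scale $j$. Then
$$
\sum_jR_jN_j\le B,\qquad\sum_iR_i|V_i|\le2B,\qquad|V_i|\le x_i. \tag{5}
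$$
For a block $v$ of size $R_v$, write $J_v=J_{R_v,\lambda_v}$. Let $D_a$ be the sum of $J_v$ over the blocks of attribute $a$.

**Lemma A.2.** *If the levels are admissible, then $\sum_aD_a^2\le CB\Lambda$.*

*Proof.* Let $V_{i,g}$ be the set of blocks of scale $i$ whose attribute has top scale $i+g$. Then $|V_{i,g}|=N_{i+g}$. Each attribute has at most one block for each $g$. Cauchy–Schwarz with weights $2^{-g/2}$ therefore gives
$$\sum_aD_a^2\le C\sum_{i,g}2^{g/2}R_i\sum_{v\in V_{i,g}}(q+\lambda_v^2).$$
Here and below, the sums range over $i,g\ge0$ with $R_{i+g}<B$.

Apply (3) with $u=\min\{g,U_i\}$. Since $4^{-U_i}|V_i|\le1\le L_i$,
$$\sum_{v\in V_{i,g}}\lambda_v^2\le g^2N_{i+g}+C\big(4^{-g}|V_i|+L_i\big).$$
Three sums result. By (5), the first two satisfy
$$\sum_{i,g}2^{-g/2}(q+g^2)R_{i+g}N_{i+g}\le CqB,\qquad\sum_{i,g}2^{-3g/2}R_i|V_i|\le CB.$$
In the third, $2^g<x_i$, and the numbers $x_i>1$ form a geometric sequence with ratio $1/2$. Hence
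$$\sum_{i,g}2^{g/2}R_iL_i\le CB\sum_ix_i^{-1/2}L_i\le CB\ln(8/\varepsilon).\qquad∎$$

*Proof of Theorem 3.3.* Let $k_2=k_1-2h$, so that $k_2\ge k/4$. Take the constant in the hypothesis large enough that $h\ge k_1/8$, and that Lemma A.2 gives $D_a\le k_2$ for all admissible levels.

**The weight.** We may assume that the levels are admissible. By (2) and Lemma A.1, a block $v$ of attribute $a$ multiplies $|w|$ by at most
$$3\cdot2^{\lambda_v+1}e^{-\lambda_v^2/8}e^{J_v\tau(\zeta_a)}\le16\,e^{J_v\tau(\zeta_a)}.$$
By (5), there are at most $2B/k_0$ blocks and at most $B/k_0$ active attributes. Lemma 3.2, Eq. (4) and Lemma A.2 give
$$|w|\le16^{2B/k_0}\prod_{a\text{ active}}(8e^3)^{q/2}e^{D_a^2/k_2}\le\exp(CB\Lambda/k).$$

**The expectation.** Fix the object, its label, and the first $k_0$ judgments of every attribute. The possible runs of $T$ now form a finite tree. Each internal node $v$ is a block, with an attribute $a_v$ and a size $R_v$, and its children are indexed by $[q]^{R_v}$. A root-to-leaf path $\Gamma$ determines strings $z_v$, the sets $V_i$, and a loss $f(\Gamma)\in[0,1]$. Write
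$$P_v=P_{R_v}(\mathbf p_{a_v})[z_v],\qquad K_{v,\lambda}=K_{R_v,\lambda}(\mathbf p_{a_v})[z_v].$$
The expected loss under a real crowd is $\sum_\Gamma f(\Gamma)\prod_{v\in\Gamma}P_v$.

In Algorithm 1, the factors in Step 4 cancel the sampling probabilities. Given all the pairs $(\zeta_a,\gamma_a)$, the expectation of $wf$ is thus
$$\sum_\Gamma f(\Gamma)\sum_{\boldsymbol\lambda\text{ admissible}}\ \prod_{a\text{ active}}\Big(\gamma_a\prod_{v\in\Gamma:\,a_v=a}K_{R_v,\lambda_v}(\zeta_a)[z_v]\Big).$$
The pairs are independent of each other and of the judgments that we fixed. The innermost product has degree at most $D_a\le k_1$ in $\zeta_a$. So Lemma 3.2 replaces each $\zeta_a$ by $\mathbf p_a$ and removes $\gamma_a$. Condition (3) treats the scales separately, and therefore
$$\mathbb E[wf]=\sum_\Gamma f(\Gamma)\prod_iS_i(\Gamma),\qquad S_i(\Gamma)=\sum_{\substack{(\lambda_v)_{v\in V_i}\\ \text{satisfying (3)}}}\ \prod_{v\in V_i}K_{v,\lambda_v}.$$
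This number is real, so it also equals $\mathbb E[Wf]$.

**The bias.** Without the restriction (3), the sum $S_i$ would equal $\prod_{v\in V_i}P_v$. Hence
$$\prod_{v\in V_i}P_v-S_i=\sum_{u=0}^{U_i}E_{i,u},$$
where $E_{i,u}$ sums over the level vectors for which $u$ is the *largest* threshold that violates (3). This condition depends only on the numbers $\max\{\lambda_v,u\}$. We may therefore add up the levels $\lambda\le u$ of each block before taking absolute values. On the level vectors in question,
$$1\le\exp\Big(\frac1{16}\sum_{v\in V_i:\,\lambda_v>u}\lambda_v^2-C_14^{-u}|V_i|-L_i\Big).$$
Insert this factor, and then drop the restriction on the levels. We get $|E_{i,u}|\le e^{-L_i}\prod_{v\in V_i}Q_{v,u}$, where
$$Q_{v,u}=e^{-C_14^{-u}}\Big(\Big|\sum_{\lambda\le u}K_{v,\lambda}\Big|+\sum_{\lambda>u}e^{\lambda^2/16}|K_{v,\lambda}|\Big).$$
The number $Q_{v,u}$ depends only on $u$, the node $v$ and its child $z_v$. By (2) and the choice of $C_1$, its sum over the children of $v$ is at most $e^{-C_14^{-u}}(1+C_14^{-u})\le1$.

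It follows that the bias is at most
$$\sum_\Gamma\Big[\prod_i\Big(\prod_{v\in V_i}P_v+e^{-L_i}\sum_{u=0}^{U_i}\prod_{v\in V_i}Q_{v,u}\Big)-\prod_{v\in\Gamma}P_v\Big].$$
Expand the product over $i$. Each term chooses, for each scale, either the weights $P_v$ or the weights $Q_{v,u}$ for one $u$. The tree bound applies to every such choice, so the bias is at most
$$\prod_i\big(1+(U_i+1)e^{-L_i}\big)-1.$$
Finally, $U_i+1\le2x_i$ gives $(U_i+1)e^{-L_i}\le\varepsilon/(4x_i)$, and $\sum_i1/x_i\le2$. The bias is therefore at most $e^{\varepsilon/2}-1\le\varepsilon$. Averaging over the fixed judgments completes the proof. ∎

*Proof of Theorem 3.4(a).* Apply Theorem 3.3 with $\varepsilon/2$, and let $G$ be the bound on $|W|$. By Hoeffding's inequality and a union bound, $8G^2\varepsilon^{-2}\ln(2|\mathcal T|/\delta)$ objects suffice. Since $k\le B$, we have $\varepsilon^{-2}\le\exp(2B\Lambda/k)$. ∎

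### A.4 Proofs of Theorems 3.4(b) and 3.6

A *hidden attribute* consists of two distributions $\pi_+,\pi_-$ on $\Delta_q$ and a classifier $T_0$ that uses at most $B$ judgments of one attribute. The label $y$ is a uniform sign, and $\mathbf p\sim\pi_y$. The *advantage* $\alpha$ is the accuracy of $T_0$ minus $1/2$. Let $F_\pm$ be the law of $k$ judgments given $y=\pm$. The *visibility* is
$$\chi=\sum_z\frac{(F_+[z]-F_-[z])^2}{2(F_+[z]+F_-[z])}\le\frac12\|F_+-F_-\|_1.$$
It is the $\chi^2$-divergence of one training example from the *null* example, in which $\mathbf p\sim\bar\pi=(\pi_++\pi_-)/2$ independently of $y$.

**Lemma A.3.** *Suppose that a hidden attribute has $\alpha\ge4\varepsilon$. Then $m^*\ge1/(3\chi)$, and any algorithm as in Theorem 3.6 needs $m\ge(\ln d)/(2\chi)$. If $\chi=0$, no finite $m$ suffices for either task.*

*Proof.* The loss of $T_0$ is $1/2-\alpha$ on the hidden attribute and $1/2$ on the null one. An estimator must therefore distinguish the two samples with probability $2/3$. Their total variation distance is at most $\frac12\sqrt{(1+\chi)^m-1}$, and it must be at least $1/3$. So $m\chi\ge\ln(13/9)>1/3$.

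For selection, let $\mathcal D_0$ have $d$ independent null attributes. Let $\mathcal D_a$ replace attribute $a$ by the hidden one. For a strategy $T$ with budget $B'$, let $e_a(T)$ be the probability that it requests $a$ on a test object. This probability is the same under $\mathcal D_0$ and $\mathcal D_a$, because the two agree on the other attributes. Also $\sum_ae_a(T)\le B'$. Under $\mathcal D_a$ the other attributes are independent of $y$, so the accuracy of $T$ is at most $1/2+e_a(T)/2$.

Now let $T$ be the output of the algorithm. By Cauchy–Schwarz and concavity,
$$\frac1d\sum_a\mathbb E_a[e_a(T)]\le\frac1d\sum_a\sqrt{(1+\chi)^m\,\mathbb E_0[e_a(T)]}\le\sqrt{(1+\chi)^mB'/d}.$$
The guarantee of the algorithm forces the left side to be at least $6\varepsilon$. Hence $(1+\chi)^m\ge\varepsilon^2d/B'\ge\sqrt d$. ∎

We build two hidden attributes, one for each term of $\Lambda$. Both use coins with bias $p(\theta)=(1+\sin\theta)/2$. For odd $b$, let $\Phi$ be the expected sign of the majority of $b$ flips, viewed as a function of $p$ or of $\theta$.

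**Lemma A.4.** *Let $b\le B$ be odd. Let $J\ge0$ and $w\ge2$ be integers with $X=J+2w\le b/2$. There is a binary hidden attribute, with $T_0$ the majority of $b$ judgments, such that*
$$\alpha\ge\frac w{32X}\exp\Big(-\frac{X^2}{2b}\Big(1+\frac{X^2}{b^2}\Big)\Big),\qquad\chi\le e^{-J^2/k}.$$
*If $k\le J$, then $\chi=0$.*

*Proof.* Integrals over $\theta$ are taken with respect to the uniform probability measure on the circle. Let
$$H(\theta)=\sum_jh_je^{\mathrm ij\theta},\qquad h_j=\big(1-|j-J-w|/w\big)_+.$$
This is a modulated Fejér kernel. Thus $\int|H|=1$, and its frequencies lie strictly between $J$ and $X$. Let $\nu$ be the image of the signed measure $\operatorname{Im}H(\theta)\,d\theta$ under $\theta\mapsto p(\theta)$. It has total variation at most 1, and it annihilates all polynomials of degree at most $J$.

For $\sigma\ge0$, we have $|p(\theta+\mathrm i\sigma)|+|1-p(\theta+\mathrm i\sigma)|=\cosh\sigma$. The function $e^{-\mathrm iJ\theta}H(\theta)$ has only positive frequencies. Shifting its argument by $\mathrm i\sigma$ averages it against a Poisson kernel, so $\int|H(\theta+\mathrm i\sigma)|\le e^{-J\sigma}$. Let $\rho$ be the image of $e^{J\sigma}|H(\theta+\mathrm i\sigma)|\,d\theta$ under $\theta\mapsto|p(\theta+\mathrm i\sigma)|/\cosh\sigma$. It is a positive measure on $[0,1]$ with mass at most 1. Shift the contour in $\int H(\theta)P_k(p(\theta))[z]\,d\theta$ by $\mathrm i\sigma$, with $\sigma=J/k$. For every $z$ this gives
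$$\Big|\int P_k[z]\,d\nu\Big|\le e^{-J\sigma}(\cosh\sigma)^k\int P_k[z]\,d\rho\le e^{-J^2/(2k)}\int P_k[z]\,d\rho.$$
Choose a probability measure $\bar\pi\ge(|\nu|+\rho)/2$, and set $\pi_\pm=\bar\pi\pm\nu/2$. The last display gives $\chi\le e^{-J^2/k}$. If $k\le J$, then $F_+=F_-$.

The advantage is $\frac14\int\Phi\,d\nu$. Differentiating the binomial tail gives
$$\Phi'(\theta)=\kappa\cos^b\theta,\qquad\kappa=b\,2^{1-b}\binom{b-1}{(b-1)/2}\ge\sqrt{b/2}.$$
Since $\Phi(0)=0$, it follows that
$$\Phi(\theta)=2\kappa\sum_{j>0\text{ odd}}\frac{\beta_j\sin j\theta}j,\qquad\beta_j=2^{-b}\binom b{(b+j)/2}.$$
The entropy bound for binomial coefficients gives $\beta_j\ge e^{-bI(j/b)}/\sqrt{2b}$. Also $\sum_{j\text{ odd}}h_j\ge w/4$. Therefore
$$\int\Phi\,d\nu=\kappa\sum_{j\text{ odd}}\frac{h_j\beta_j}j\ge\frac w{8X}\,e^{-bI(X/b)}.\qquad∎$$

**Lemma A.5.** *If $k\le cB$ and $1\le n\le\min\{q/2,cB\}$, there is a hidden attribute with $\alpha\ge1/4$ and $\chi\le\exp(-cBn/k)$. If also $k\le c\sqrt{Bn}$, then $\chi=0$.*

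*Proof.* **One coin.** Let $b$ be the largest odd integer not exceeding $B/(2n)$. We may assume that $b$ exceeds a large constant. By Hoeffding's inequality, $\Phi(\theta_0)\ge1-1/240$ for $\theta_0=C/\sqrt b$. Put $J=\lfloor1/(480\theta_0)\rfloor$, so that $J\ge c\sqrt{B/n}$.

Let $E\le1$ be the uniform distance on $[0,1]$ from $\Phi$ to the polynomials of degree at most $J$. The best approximation is bounded by 2. By Bernstein's inequality, it changes by at most $4J\theta_0$ between $-\theta_0$ and $\theta_0$. As $\Phi$ is odd in $\theta$, we get $E\ge1-2/240$.

By the Hahn–Banach theorem, some signed measure $\nu$ of total variation 1 annihilates these polynomials and has $\int\Phi\,d\nu=E$. Its positive and negative parts each have mass $1/2$. Doubling them gives distributions $\pi^0,\pi^1$ of coins with the same first $J$ moments. Given $b$ flips of a coin drawn from $\pi^\sigma$, the majority identifies $\sigma$ with error probability at most $2/240$, for each $\sigma\in\{0,1\}$.

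**A code.** Let $\mathcal C\subseteq\mathbb F_2^n$ be a maximal linear code whose nonzero words have weight at least $n/10$. A Hamming ball of radius $n/10$ has at most $2^{0.47n}$ points. By maximality, $|\mathcal C|\ge2^{0.53n}$, and so $|\mathcal C^\perp|\le2^{0.47n}$. Hence some vector $\mathbf e$ is at distance at least $n/10$ from $\mathcal C^\perp$.

Draw $\sigma$ uniformly from $\mathcal C^\perp$ if $y=+$, and from $\mathbf e+\mathcal C^\perp$ if $y=-$. Then draw $n$ coins independently, coin $j$ from $\pi^{\sigma_j}$. A judgment consists of a uniform index $j\in[n]$ and a flip of coin $j$, so it takes $2n\le q$ values.

**The advantage.** The classifier $T_0$ requests $B$ judgments. It estimates each $\sigma_j$ from the first $b$ flips with index $j$, and outputs the label of the nearer coset. A given index appears fewer than $b$ times with probability at most $e^{-B/(8n)}\le1/240$. So each bit is wrong with probability at most $1/80$. By Markov's inequality, fewer than $n/20$ bits are wrong with probability at least $3/4$. In that case the output is correct.

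**The visibility.** Condition on the indices of the $k$ training judgments, which are independent of $y$. Suppose that index $j$ appears $k_j$ times. Given $\sigma$, the flips have law $\bigotimes_j(\mathbf m_j+(-1)^{\sigma_j}\mathbf v_j)$, where $\mathbf m_j$ is a probability vector and $\mathbf v_j=\int P_{k_j}\,d\nu$. We have $\mathbf v_j=0$ if $k_j\le J$. Otherwise, subtracting the polynomial of Lemma 3.1 inside the integral gives
$$\|\mathbf v_j\|_1\le\min\{1,Ce^{-J^2/(4k_j)}\}.$$

Expand the tensor product and average over the coset. Only sets $S\subseteq[n]$ that are words of $\mathcal C$ survive, and the empty set contributes equally for both labels. The total variation distance between the two conditional laws is thus at most
$$\sum_{\emptyset\ne S\in\mathcal C}\ \prod_{j\in S}\|\mathbf v_j\|_1.$$
Fewer than $n/20$ indices have $k_j>20k/n$. So each $S$ in this sum contains at least $n/20$ indices with $k_j\le20k/n$. If $20k/n\le J$, the sum is zero. In general it is at most $2^n(Ce^{-cB/k})^{n/20}$, once $B/k$ exceeds a large constant. This is at most $\exp(-cBn/k)$, after adjusting $c$. ∎

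*Proof of Theorems 3.4(b) and 3.6.* Since $1\le k\le cB$, we may assume that $B$ is large. Let $L=\ln(1/\varepsilon)$ and $\Lambda'=\min\{\Lambda,B\}$.

If $L\ge q$, which includes the case $q=2$, apply Lemma A.4 with odd $b\in\{B-1,B\}$ and
$$J=w=\big\lfloor\sqrt{B\min\{L,B\}}/10\big\rfloor.$$
Then $\alpha\ge\varepsilon^{1/10}/96\ge4\varepsilon$. If $L<q$, apply Lemma A.5 with the largest allowed $n$.

In both cases $\alpha\ge4\varepsilon$ and $\chi\le\exp(-cB\Lambda'/k)$, and $\chi=0$ when $k\le c\sqrt{B\Lambda'}$. If $\Lambda\ge B$, the last condition follows from $k\le cB$. Otherwise $\Lambda'=\Lambda$. Lemma A.3 now gives both theorems. Its constant factors are absorbed because $B\Lambda/k$ is large. ∎

### A.5 Proof of Theorem 3.5

It suffices to prove both bounds with $\eta$ replaced by $O(t\eta)$, for small $\eta$. Here constants may depend on $q$, $t$ and $\eta$, and $o(1)$ refers to $\varepsilon\to0$. Let $L=\ln(1/\varepsilon)$.

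**Lower bound.** Apply Lemma A.4 with odd $b\in\{B-1,B\}$ and
$$X=\lfloor(1-\eta)\sqrt{2BL}\rfloor,\qquad w=\lfloor\eta X\rfloor,\qquad J=X-2w.$$
For large $C'$ we have $X^2/b^2\le\eta$. Hence $\alpha\ge c\,\varepsilon^{1-\eta/2}\ge4\varepsilon$ for small $\varepsilon$. Also $\chi\le e^{-J^2/k}\le\varepsilon^{2t-O(t\eta)}$, and Lemma A.3 applies.

**Upper bound.** We use a variant of Algorithm 1 with one block per attribute. Set
$$k_0=h=\lfloor\eta k\rfloor,\qquad k_1=k-k_0,\qquad k_2=k_1-2h\ge(1-3\eta)k,\qquad M=\lceil B/k_0\rceil.$$
Note that $M$ is bounded by a constant. For $\delta\in(0,1)$, put $j^*=\lceil\sqrt{2\ln(1/\delta)/(1-\eta)}\,\rceil$ and $A_R=A_{R,j^*\sqrt R}$. By Lemma 3.1, $\|A_R-P_R\|_1\le C\delta$ on $\Delta_q$.

Answer the first $k_0$ requests for each attribute with real judgments. At request $k_0+1$ for attribute $a$, guess a block size $R_a$ uniformly from $\{k_0,2k_0,\dots,Mk_0\}$, and multiply $w$ by $M\gamma_a$. Draw the block from $A_{R_a}(\zeta_a)$ and reweight as in Step 4, without the factor $2^{\lambda+1}$.

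The guess is *correct* if the total number $r_a$ of requests for $a$ satisfies $R_a<r_a\le R_a+k_0$. If a block runs out, stop. Set $w=0$ unless all guesses are correct. When $w\ne0$, we therefore have $\sum_aR_a\le B$. We will take $\delta$ to be a constant multiple of $\varepsilon$. For large $C'$, all relevant degrees then satisfy $j^*\sqrt B\le\sqrt\eta\,k_2$.

By Lemma 3.2, $\mathbb E[wf]$ is the sum, over runs with correct guesses, of $f\prod_aA_{R_a}(\mathbf p_a)[z_a]$. With $P$ in place of $A$, this sum is exactly the true loss, because each real run has exactly one correct list of guesses. A run has at most $M$ blocks, each with $M$ possible guesses. Write $A=P+(A-P)$ in each block and expand. The tree bound shows that the bias is at most
$$M^M\big((1+C\delta)^M-1\big)=O(\delta).$$
Choose $\delta=c\varepsilon$ so that the bias is at most $\varepsilon/2$.

To bound the weight, write $A_R$ as $A_{R,0}$ plus the differences $A_{R,j\sqrt R}-A_{R,(j-1)\sqrt R}$ for $1\le j\le j^*$. Term $j$ has degree at most $j\sqrt R$, and by Lemma 3.1 its norm on $\Delta_q$ is at most $Ce^{-(1-2\eta)j^2/2}$. Lemma A.1, Lemma 3.2 and Eq. (4) give
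$$|\gamma_a|\,\|A_{R_a}(\zeta_a)\|_1\le Cj^*\exp\Big(\frac{j^{*2}}2\Big(\frac{(1+\eta)R_a}{k_2}-(1-2\eta)\Big)_+\Big).$$
Since $\sum_aR_a\le B$, these positive parts sum to at most
$$(1+\eta)B/k_2-(1-2\eta)\le t-1+O(t\eta).$$
There are at most $M$ active attributes, so $|w|\le G=\varepsilon^{-(t-1)-O(t\eta)-o(1)}$. By Hoeffding's inequality, $O(G^2/\varepsilon^2)=\varepsilon^{-2t-O(t\eta)-o(1)}$ objects suffice. ∎

### A.6 Proof of Corollary 3.7

Let $Z_a$ be the lower median of the judgments of attribute $a$. Attach to each object two independent uniform thresholds $s,s'\in[0,1]$. For $a\ne a'$,
$$\mathbb E[Z_aZ_{a'}]=\mathbb P[Z_a>s,\ Z_{a'}>s'],\qquad\mathbb E[Z_a^2]=\mathbb P[Z_a>\max\{s,s'\}],\qquad\mathbb E[Z_aY]=\mathbb E\big[Y\,\mathbb I[Z_a>s]\big].$$
Whether a median exceeds a threshold depends only on which judgments exceed it. Each of these quantities is therefore the loss of a strategy with budget $B$ on binary judgments.

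Over all repeat vectors there are $O(d^2B^2)$ such quantities, and $\mathbb E[Y^2]$ can be estimated directly. Theorem 3.4(a) estimates all of them within $\varepsilon$. Expanding the square gives the bound $\varepsilon(1+\|\mathbf w\|_1)^2$.

For the lower bounds, take judgments and labels in $\{0,1\}$. The median of an odd number of judgments is then their majority, and its squared loss is its zero-one loss. This is the case $q=2$ of Theorem 3.4(b), with $\varepsilon$ changed by a constant factor. ∎
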